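# The subgradient extragradient method for equilibrium problems and fixed point problems without a common solution

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang and Liu proved that a subgradient extragradient method converges strongly to a common point of the solution set $E$ of a pseudomonotone equilibrium problem and the fixed point set $F$ of a quasi-nonexpansive mapping, provided that such a point exists. We keep their hypotheses on the bifunction and the mapping, but assume only that $E$ and $F$ are nonempty. Given $\theta>0$ and a ball containing the feasible set, or just one point of a best approximation pair, our algorithm converges strongly to a pair $(p,q)\in E\times F$ with $\|p-q\|\le(1+\theta)\operatorname{dist}(E,F)$. If $E\cap F\ne\emptyset$, both limits equal the projection of the starting point onto $E\cap F$, and no ball is needed. A second algorithm attains the factor $1$ under Hölder error bounds with unknown constants. We also show that, already in $\mathbb R^3$, no deterministic method can dispense in general with the tolerance $\theta$ or with the ball.

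**Keywords** Equilibrium problems · Pseudomonotone bifunction · Subgradient extragradient method · Inconsistent problem · Best approximation pair

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$ and let $f:H\times H\to\mathbb R$. The equilibrium problem [2, 3] asks for $p\in C$ such that
$$f(p,y)\ge0\qquad\forall y\in C. \tag{1}$$
We write $E$ for its solution set and $F$ for the fixed point set of a mapping $S:H\to H$.

Extragradient methods for (1) were developed in [4], and the subgradient extragradient method of [5] was adapted to (1) in [6]. Points of $E\cap F$ were approximated in [7, 8]. Yang and Liu [1, Theorem 3.1] obtained strong convergence to $P_{E\cap F}(x_0)$ without knowledge of the Lipschitz-type constants of $f$. Later work on (1) has relaxed the step size rules [9] and the monotonicity and continuity of $f$ [10, 11].

The common-solution theorems assume that $E\cap F\neq\emptyset$. This is hard to check, since both sets are given only implicitly. When it fails, the method of [1] may oscillate between points that belong to neither set (Example 4.1).

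For disjoint convex sets, the natural substitute for a common point is a pair of points at minimal distance. The classical methods for finding such a pair [12, 13] project onto the two sets, which is not possible here. The closest results known to us that avoid these projections are [14], for two polyhedra, and [15], for two finite intersections of convex sets; the conditions of [15] hold for compact strictly convex sets in Euclidean space. In finite dimensions, hybrid steepest descent methods [16, 17] can make the distance to the set of optimal pairs tend to zero, which is weaker than convergence. Outer approximation methods [18] signal inconsistency by stopping or diverging.

This paper removes the consistency assumption from the theorem of [1] and determines how far this can be done. We prove three results, under the hypotheses of [1] on $f$ and $S$ and with $E,F\neq\emptyset$.

1. Given a ball that contains $C$, or one point of a best approximation pair, Algorithm 3.1 converges strongly to a pair in $E\times F$ whose distance is at most $(1+\theta)\operatorname{dist}(E,F)$. No compactness, strict convexity or error bound is used. In the consistent case the limit is that of [1], and the ball may be all of $H$ (Theorem 3.1).
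2. Given the same ball, Algorithm 3.2 determines the distance and the gap vector in the limit. Under Hölder error bounds it converges strongly to an exact best approximation pair (Theorem 3.2).
3. Without additional assumptions, no deterministic method can achieve $\theta=0$ or do without the ball (Theorem 4.1).

We are not aware of earlier results of these kinds. The extragradient step is taken from [1, 6], the anchoring from Halpern [19], and the product space from Pierra [20]. Raising a target level when it is shown to be unattainable is the idea of level methods [21], and Theorem 4.1 uses a resisting oracle in the sense of [22]. The new device is a pair of scalar recursions that extracts lower bounds for the distance from the anchored iteration itself.

Section 2 fixes the assumptions and notation. Section 3 contains the algorithms and their analysis. Section 4 gives examples and the impossibility theorem.

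## 2 Preliminaries

**Definition 2.1** The mapping $S$ is *quasi-nonexpansive* if $F\ne\emptyset$ and $\|Sx-q\|\le\|x-q\|$ for all $x\in H$ and $q\in F$. The mapping $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $x\in F$.

We use the following conditions, all of which are assumed in [1, Theorem 3.1].

- **(A1)** For $x,y\in C$ we have $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **(A2)** There are $c_1,c_2>0$ such that $f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2$ for all $x,y,z\in H$.
- **(A3)** For each $x\in H$, the function $f(x,\cdot)$ is convex and subdifferentiable on $H$.
- **(A4)** If $x_n\rightharpoonup x$ in $H$ and $y_n\rightharpoonup y$ in $C$, then $f(x_n,y_n)\to f(x,y)$.
- **(A5)** $E\ne\emptyset$, $S$ is quasi-nonexpansive, and $I-S$ is demiclosed at zero.

Under these conditions $E$ and $F$ are closed and convex [1, Remark 2.1], and each $f(x,\cdot)$ is continuous.

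**Definition 2.2** Let $d=\inf\{\|p-q\|:p\in E,\ q\in F\}$. A pair attaining this infimum is a *best approximation pair*. The *gap vector* $g$ is the projection of $0$ onto the closure of $E-F$.

We have $\|g\|=d$, and the characterization of the projection gives
$$\|p-q-g\|^2\le\|p-q\|^2-d^2\qquad\forall (p,q)\in E\times F. \tag{2}$$

Give $H\times H$ its product Hilbert norm. Fix $x_0\in H$ and put $w_0=(x_0,x_0)$. For $r\ge0$ define the closed convex set
$$G_r=\{(p,q)\in E\times F:\|p-q\|\le r\},$$
and let $\pi_r=P_{G_r}(w_0)$ when $G_r\neq\emptyset$. If $E\cap F\ne\emptyset$, then $\pi_0=(x^*,x^*)$ with $x^*=P_{E\cap F}(x_0)$.

For $D\in(0,\infty]$, let $\mathbb B_D=\{x:\|x-x_0\|\le D\}$ and
$$d_D=\inf\{\|p-q\|:(p,q)\in E\times F,\ p\in \mathbb B_D\text{ or }q\in \mathbb B_D\},\qquad \Phi(t)=D^2+(D+t)^2 .$$

**Remark 2.1** Suppose that $D<\infty$ and that $\mathbb B_D$ meets $E\cup F$. The sets $E\cap\mathbb B_D$ and $F\cap \mathbb B_D$ are weakly compact, and the distance to a closed convex set is weakly lower semicontinuous. Hence $d_D$ is attained at some pair $\pi$, and the triangle inequality gives $\|w_0-\pi\|^2\le\Phi(d_D)$. Moreover, $d_D=d$ exactly when $\mathbb B_D$ contains a point of a best approximation pair. This holds in particular if $\mathbb B_D$ contains $C$, $E$ or $F$.

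**Lemma 2.1** [23] *Let $K\subset H$ be nonempty, closed and convex, let $\varphi:H\to\mathbb R$ be convex and continuous, and let $\lambda>0$. If $z$ minimizes $\lambda\varphi+\frac12\|\cdot-x\|^2$ on $K$, then $x-\lambda\xi-z\in N_K(z)$ for some $\xi\in\partial\varphi(z)$, where $N_K$ is the normal cone. Consequently*
$$\lambda(\varphi(c)-\varphi(z))\ge\langle x-z,c-z\rangle\qquad\forall c\in K.$$

**Lemma 2.2** [24] *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$ for all large $n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

**Lemma 2.3** (Łojasiewicz inequality [25, Corollary 2.6.7]) *Let $\varphi,\psi$ be continuous semialgebraic functions on a compact semialgebraic set, with $\varphi^{-1}(0)\subset\psi^{-1}(0)$. Then $|\psi|\le\kappa|\varphi|^\gamma$ for some $\kappa,\gamma>0$.*

## 3 Algorithms and their convergence

Write
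$$Y_\lambda(x)=\operatorname{argmin}\{\lambda f(x,c)+\tfrac12\|c-x\|^2:c\in C\}.$$
Both algorithms are built from the following step. Fix $\mu\in(0,1)$. The step size $\lambda$ starts at any $\lambda_0>0$, and its current value is passed from each step to the next.

**Basic step.** The input is $w=(x,u)\in H\times H$, a weight $\alpha\in(0,1)$ and a radius $r\ge0$.

(a) Compute $y=Y_\lambda(x)$. Choose $\xi\in\partial f(x,\cdot)(y)$ with $x-\lambda\xi-y\in N_C(y)$, put $T=\{c\in H:\langle x-\lambda\xi-y,c-y\rangle\le0\}$, and compute
$$z=\operatorname{argmin}\{\lambda f(y,c)+\tfrac12\|c-x\|^2:c\in T\}.$$
If
$$2\lambda\big(f(x,z)-f(x,y)-f(y,z)\big)>\mu\big(\|x-y\|^2+\|y-z\|^2\big), \tag{3}$$
halve $\lambda$ and repeat (a).

(b) Put $v=\frac12(u+Su)$, $s=\alpha x_0+(1-\alpha)z$ and $t=\alpha x_0+(1-\alpha)v$.

(c) Put $h=\frac12\max\{\|s-t\|-r,0\}$ and $e=(s-t)/\|s-t\|$, with $e=0$ if $s=t$. Return
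$$w^+=(x^+,u^+)=(s-he,\ t+he).$$

With $\tilde w=(z,v)$, the step also provides the numbers
$$\rho=(1-\mu)\big(\|x-y\|^2+\|y-z\|^2\big)+\tfrac14\|u-Su\|^2,$$
$$\sigma=(1-\alpha)\rho+\alpha(1-\alpha)\|\tilde w-w_0\|^2+2h^2 .$$
Directly from the definitions,
$$\|x^+-u^+\|\le r,\qquad \|\tilde w-w\|^2\le\frac{2\rho}{1-\mu}. \tag{4}$$

A *run* with parameters $(\alpha_n,r_n)$ is the sequence $w_n=(x_n,u_n)$ obtained by applying the basic step repeatedly, starting from $w_0$. Quantities computed in step $n$ carry the index $n$. With a run we associate $B_0=M_0=0$ and
$$B_{n+1}=(1-\alpha_n)B_n+\sigma_n+2h_nr_n,\qquad M_{n+1}=(1-\alpha_n)M_n+2h_n. \tag{5}$$

**Algorithm 3.1**

(Step 0) Choose $x_0\in H$, $\theta>0$, $D\in(0,\infty]$ and $\{\alpha_n\}\subset(0,1)$. Set $r_0=0$ and $n=0$.

(Step 1) Obtain $w_{n+1}$ from $w_n$ by the basic step with parameters $(\alpha_n,r_n)$, and update (5).

(Step 2) Compute
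$$\ell_{n+1}=\min\{\tau\ge0:\Phi(\tau)+\tau M_{n+1}\ge B_{n+1}\},$$
with $\ell_{n+1}=0$ if $D=\infty$. Put
$$r_{n+1}=\begin{cases}(1+\theta)\ell_{n+1},&\text{if }\ell_{n+1}>r_n,\\ r_n,&\text{otherwise.}\end{cases}$$
Increase $n$ by one and go to Step 1.

**Remark 3.1** The vector $\xi$ exists by Lemma 2.1, and $C\subset T$ by the definition of the normal cone. Part (c) is the projection onto $\{(x,u):\|x-u\|\le r\}$, and Step 2 amounts to solving a scalar quadratic equation. Apart from repetitions of (a), an iteration therefore solves the same two subproblems as in [1] and evaluates $S$ once. We repeat (a), instead of only correcting the next step size as in [1], because the bounds $\ell_n$ must be valid from the first iteration.

Conditions (A1)–(A5) are assumed in the next five lemmas.

**Lemma 3.1** *The step size is halved only finitely often, and it never falls below $\min\{\lambda_0,\mu/(4\max\{c_1,c_2\})\}$.*

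*Proof* By (A2), inequality (3) forces $2\lambda\max\{c_1,c_2\}>\mu$. □

**Lemma 3.2** *For every $\pi=(p,q)\in E\times F$, the basic step satisfies*
$$\|w^+-\pi\|^2\le(1-\alpha)\|w-\pi\|^2+\alpha\|w_0-\pi\|^2-\sigma+2h\big(\|p-q\|-r\big). \tag{6}$$

*Proof* We begin with the estimate of [1, Lemma 3.2]. Since $p\in T$ and $f(y,p)\le0$ by (A1), Lemma 2.1 gives
$$-\lambda f(y,z)\ge\langle x-z,p-z\rangle .$$
The subgradient inequality and $z\in T$ give
$$\lambda\big(f(x,z)-f(x,y)\big)\ge\lambda\langle\xi,z-y\rangle\ge\langle x-y,z-y\rangle .$$
Add these inequalities, expand the inner products, and use the failure of (3). This yields
$$\|z-p\|^2\le\|x-p\|^2-(1-\mu)\big(\|x-y\|^2+\|y-z\|^2\big).$$
Quasi-nonexpansiveness gives $\|v-q\|^2\le\|u-q\|^2-\frac14\|u-Su\|^2$. Hence
$$\|\tilde w-\pi\|^2\le\|w-\pi\|^2-\rho .$$

Next, $(s,t)=\alpha w_0+(1-\alpha)\tilde w$, so
$$\|(s,t)-\pi\|^2=\alpha\|w_0-\pi\|^2+(1-\alpha)\|\tilde w-\pi\|^2-\alpha(1-\alpha)\|\tilde w-w_0\|^2 .$$
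Finally, if $h>0$, then $\langle e,s-t\rangle=r+2h$, and therefore
$$\begin{aligned}\|w^+-\pi\|^2&=\|(s,t)-\pi\|^2-2h\langle e,(s-t)-(p-q)\rangle+2h^2\\&\le\|(s,t)-\pi\|^2-2h^2+2h\big(\|p-q\|-r\big).\end{aligned}$$
This bound is trivial if $h=0$. The last three displays give (6). □

**Lemma 3.3** *Consider any sequence of basic steps with inputs $(x_k,u_k)\rightharpoonup(p,q)$ and with $\rho_k\to0$. Then $(p,q)\in E\times F$.*

*Proof* Demiclosedness gives $q\in F$. Since $x_k-y_k\to0$, we have $y_k\rightharpoonup p$, so $p\in C$. For $c\in C$, Lemma 2.1 gives
$$f(x_k,c)-f(x_k,y_k)\ge\lambda_k^{-1}\langle x_k-y_k,c-y_k\rangle ,$$
where $\lambda_k$ is the accepted step size. The right side tends to $0$ by Lemma 3.1. By (A4) and (A1), the left side tends to $f(p,c)$. Thus $p\in E$. □

The next lemma is used both to recognize a radius that is too small and to prove convergence.

**Lemma 3.4** *Consider a run with $\alpha_n\to0$ and $r_n\to r$.*

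(i) *We have $\liminf\sigma_n/\alpha_n\ge\operatorname{dist}(w_0,G_r)^2$, where the right side is $+\infty$ if $G_r=\emptyset$.*

(ii) *If moreover $G_r\neq\emptyset$, $\sum\alpha_n=\infty$ and $r_n\ge r$ for all large $n$, then $w_n\to\pi_r$ strongly.*

*Proof* (i) Suppose that the lower limit $L$ is finite, and pass to a subsequence along which $\sigma_n/\alpha_n\to L$. Along it, $\rho_n\to0$ and $\limsup\|\tilde w_n-w_0\|^2\le L$. Passing to a further subsequence, we may assume that $\tilde w_n\rightharpoonup\bar w$. Then $\|\bar w-w_0\|^2\le L$.

By (4), $w_n\rightharpoonup\bar w$, so $\bar w\in E\times F$ by Lemma 3.3. Since $\|x_n-u_n\|\le r_{n-1}$, weak lower semicontinuity of the norm gives $\bar w\in G_r$. This proves (i).

(ii) Apply (6) with $\pi=\pi_r$. Its last term is nonpositive for large $n$, so
$$\|w_{n+1}-\pi_r\|^2\le(1-\alpha_n)\|w_n-\pi_r\|^2+\alpha_n\Big(\|w_0-\pi_r\|^2-\frac{\sigma_n}{\alpha_n}\Big).$$
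The conclusion follows from (i) and Lemma 2.2. □

**Lemma 3.5** *In any run, for every $\pi=(p,q)\in E\times F$ and every $n$,*
$$\|w_n-\pi\|^2+B_n\le\|w_0-\pi\|^2+\|p-q\|M_n. \tag{7}$$
*In particular, if $D<\infty$ and $\mathbb B_D$ meets $E\cup F$, then*
$$B_n\le\Phi(d_D)+d_DM_n. \tag{8}$$

*Proof* Inequality (7) holds for $n=0$. By (5) and (6),
$$\|w_{n+1}-\pi\|^2+B_{n+1}\le(1-\alpha_n)\big(\|w_n-\pi\|^2+B_n\big)+\alpha_n\|w_0-\pi\|^2+2h_n\|p-q\|,$$
so (7) follows by induction. For (8), take the pair from Remark 2.1. □

**Theorem 3.1** *Assume (A1)–(A5), $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suppose that either*

- *$D<\infty$ and $\mathbb B_D$ meets $E\cup F$, or*
- *$D=\infty$ and $E\cap F\ne\emptyset$.*

*Then Algorithm 3.1 has the following properties.*

(i) *The radii $r_n$ are eventually equal to a number $r\in[d,(1+\theta)d_D]$. The set $G_r$ is nonempty, and $(x_n,u_n)$ converges strongly to $(p,q)=\pi_r\in E\times F$.*

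(ii) *Suppose that $d_D=d$, which holds for example if $C\subset\mathbb B_D$. Then*
$$\|p-q\|\le(1+\theta)d,\qquad\|p-q-g\|^2\le\theta(2+\theta)d^2 .$$
*If $E\cap F\ne\emptyset$, then $r_n=0$ for all $n$ and $p=q=P_{E\cap F}(x_0)$. If $E\cap F=\emptyset$, then $r_n>0$ after finitely many iterations.*

(iii) *If $\alpha_n=1/(n+2)$, then $\min_{n/2\le k<n}\big(\|x_k-y_k\|+\|u_k-Su_k\|\big)=O(n^{-1/2})$.*

*Proof* (i) If $D=\infty$, then $r_n\equiv0$ and $G_0\ne\emptyset$, so Lemma 3.4(ii) applies.

Let $D<\infty$. By (8), $\ell_n\le d_D$. The update rule therefore gives
$$\ell_n\le r_n\le(1+\theta)d_D\qquad(n\ge1).$$
After its first change the radius is positive, and each further change multiplies it by more than $1+\theta$. Hence there are $N\geq1$ and $r$ such that $r_n=r$ for all $n\ge N$.

Put $Q_n=B_n-rM_n$. By (5),
$$Q_{n+1}=(1-\alpha_n)Q_n+\sigma_n\qquad(n\ge N). \tag{9}$$
The function $\tau\mapsto\Phi(\tau)+\tau M_n$ is increasing and $\ell_n\le r$. Thus $Q_n\le\Phi(r)$ for $n\ge N$.

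Suppose that $G_r=\emptyset$, and let $K=\Phi(r)+1$. By Lemma 3.4(i), $\sigma_n\ge K\alpha_n$ for all large $n$. For these $n$, (9) gives
$$K-Q_{n+1}\le(1-\alpha_n)(K-Q_n).$$
Since $\sum\alpha_n=\infty$, this contradicts $K-Q_n\ge1$. Hence $G_r\ne\emptyset$, and in particular $r\ge d$. Lemma 3.4(ii) now gives $w_n\to\pi_r$.

(ii) The two estimates follow from (i) and (2). If $E\cap F\neq\emptyset$, then $d_D=d=0$, so all radii vanish and the limit is $\pi_0$. If $E\cap F=\emptyset$, then $G_0=\emptyset$, so $r>0$.

(iii) Relation (9) also holds when $D=\infty$, with $r=0$. In both cases, (7) with $\pi=\pi_r$ gives $Q_n\le\|w_0-\pi_r\|^2$. Multiplying (9) by $n+2$ and summing, we obtain
$$\sum_{k=N}^{n-1}(k+2)\sigma_k=(n+1)Q_n-(N+1)Q_N=O(n). \tag{10}$$
Since $(k+2)\sigma_k\ge(k+1)\rho_k$, it follows that $\min_{n/2\le k<n}\rho_k=O(1/n)$. □

**Remark 3.2** With $D=\infty$, Theorem 3.1 gives the conclusion of [1, Theorem 3.1] under the same hypotheses on $f$ and $S$, for a modified iteration. If $C$ is bounded, one may take any finite $D$ with $C\subset\mathbb B_D$. The algorithm then converges whether or not a common solution exists, and its limit is the same as in [1] whenever one does.

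For variational inequalities, let $f(x,y)=\langle Ax,y-x\rangle$. The two subproblems become $y=P_C(x-\lambda Ax)$ and $z=P_T(x-\lambda Ay)$.

**Corollary 3.1** *Let $A:H\to H$ be monotone and Lipschitz continuous, and assume (A5). Then Theorem 3.1 holds for $f(x,y)=\langle Ax,y-x\rangle$ without (A4).*

*Proof* Conditions (A1)–(A3) hold, and $E$ is closed and convex by Minty's lemma. The only other use of (A4) is in Lemma 3.3. There we argue as in [1, Remark 3.4]. For $c\in C$,
$$\langle Ac,c-x_k\rangle\ge\langle Ax_k,c-x_k\rangle\ge\lambda_k^{-1}\langle x_k-y_k,c-y_k\rangle+\langle Ax_k,y_k-x_k\rangle\to0 .$$
Thus $\langle Ac,c-p\rangle\ge0$ for all $c\in C$, and Minty's lemma gives $p\in E$. □

We now turn to exact best approximation pairs. By Lemma 3.4(ii), it is enough to produce radii that tend to $d$ and are eventually at least $d$.

For $r\geq0$ and an even integer $N$, let $\mathrm{Test}(r,N)$ consist of $N$ steps of a separate run from $w_0$, with $\alpha_k=1/(k+2)$ and constant radius $r$. The test is *passed* if $B_N-rM_N\le\Phi(r)$.

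**Algorithm 3.2**

(Step 0) Choose $x_0\in H$, $D\in(0,\infty)$ and $\{\alpha_n\}\subset(0,1)$. Set $L_0=0$, $j=1$ and $n=0$.

(Step 1) Set $L=L_{j-1}$. As long as $\mathrm{Test}(L+2^{-j},4^j)$ fails, increase $L$ by $2^{-j}$. Then put $L_j=L$. In the passed test, choose an index $k\in[4^j/2,4^j)$ minimizing $(k+2)\sigma_k$, and denote the input of that step by $\hat w_j=(\hat x_j,\hat u_j)$.

(Step 2) As long as $n<8^j$, obtain $w_{n+1}$ from $w_n$ by the basic step with weight $\alpha_n$ and radius $r_n=L_j+1/j$, and increase $n$ by one. Then increase $j$ by one and go to Step 1.

The following error bound is used only where it is stated. Its constants are not needed by the algorithm.

- **(EB)** For every $\lambda>0$ and every bounded set $V\subset H$, there are $\kappa,\gamma>0$ such that, for all $x\in V$,
$$\operatorname{dist}(x,E)\le\kappa\|x-Y_\lambda(x)\|^\gamma,\qquad\operatorname{dist}(x,F)\le\kappa\|x-Sx\|^\gamma .$$

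**Theorem 3.2** *Assume (A1)–(A5), $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suppose that $D<\infty$ and that $\mathbb B_D$ contains a point of a best approximation pair. Then Algorithm 3.2 produces $w_n$ after $O(n+1)$ basic steps, and the following hold.*

(i) *$L_j\uparrow d$, and $\hat x_j-\hat u_j\to g$ strongly. The sequence $\{\hat w_j\}$ is bounded, and all its weak cluster points are best approximation pairs.*

(ii) *If $E\cap F\ne\emptyset$, or if (EB) holds, then $w_n$ converges strongly to $\pi_d$, the best approximation pair nearest to $w_0$.*

*Proof* Here $d_D=d$. If $r\ge d$, then (8) gives $B_N-rM_N\le\Phi(d)\le\Phi(r)$. Thus a test can fail only if $r<d$. It follows that $L_j\le d$ and that round $j$ contains at most $1+2^jd$ tests. The first $j$ rounds therefore use $O(8^j)$ basic steps, which proves the assertion on the cost.

(i) Put $K=\Phi(d+1)$ and $N=4^j$. In the passed test of round $j$, summation as in (10) gives
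$$\sum_{k=0}^{N-1}(k+2)\sigma_k\le(N+1)K .$$
The selected index therefore satisfies
$$(k+1)\rho_k+\tfrac12\|\tilde w_k-w_0\|^2\le(k+2)\sigma_k\le3K .$$
Write $\hat\rho_j$ for the residual $\rho_k$ of this step. Using (4), we conclude that $\{\hat w_j\}$ is bounded and
$$\hat\rho_j\le6K\,4^{-j},\qquad\|\hat x_j-\hat u_j\|\le L_j+2^{-j}. \tag{11}$$

By Lemma 3.3, every weak cluster point $(p,q)$ of $\{\hat w_j\}$ lies in $E\times F$. By (11),
$$d\le\|p-q\|\le\lim L_j\le d.$$
Hence $L_j\uparrow d$ and $(p,q)$ is a best approximation pair. By (2), $p-q=g$. Consequently $\hat x_j-\hat u_j\rightharpoonup g$. Since also $\limsup\|\hat x_j-\hat u_j\|\le\|g\|$, the convergence is strong.

(ii) By (i), $r_n\to d$. In view of Lemma 3.4(ii), it remains to show that $L_j+1/j\ge d$ for large $j$. This is clear if $d=0$.

Assume (EB). The step size takes finitely many values and $\{\hat w_j\}$ is bounded. Hence (11) gives constants $K',\gamma>0$ such that
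$$d\le\operatorname{dist}(\hat x_j,E)+\|\hat x_j-\hat u_j\|+\operatorname{dist}(\hat u_j,F)\le L_j+2^{-j}+K'2^{-\gamma j}.$$
The right side is at most $L_j+1/j$ for large $j$. □

**Corollary 3.2** *Let $H=\mathbb R^m$, assume (A1)–(A5), and let $C\subset\mathbb B_D$ with $D<\infty$. Suppose that $C$, $f$ and $S$ are semialgebraic and that $S$ is continuous. If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then the sequence $\{w_n\}$ of Algorithm 3.2 converges to $\pi_d$.*

*Proof* The mapping $Y_\lambda$ is continuous, because $f$ is continuous on $H\times C$, the set $C$ is compact and the minimizer is unique. It is semialgebraic by the Tarski–Seidenberg theorem, and its fixed point set is $E$. The functions $\operatorname{dist}(\cdot,E)$ and $\operatorname{dist}(\cdot,F)$ are also continuous and semialgebraic. Lemma 2.3, applied on closed balls, gives (EB). □

## 4 Examples and counterexamples

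The examples in this section are analytic; no numerical experiments are reported.

**Example 4.1** Let $H=\mathbb R$, $C=[-1,0]$, $f\equiv0$, $S=P_{[1,2]}$ and $x_0=0$. Then $E=[-1,0]$ and $F=[1,2]$. Algorithm 3.1 of [1], with relaxation parameters $\beta_n$, gives $x_{n+1}=1-\beta_n$. If $\beta_n$ alternates between $1/3$ and $2/3$, the iterates diverge and their cluster points lie in neither set. In contrast, $\pi_r=(0,1)$ for every $r\ge1$. The present Algorithm 3.1 therefore converges to $(0,1)$ for every $\theta>0$ and every finite $D$.

**Example 4.2** Consider the setting of [15]: two nonempty finite intersections $U=\bigcap_iU_i$ and $V=\bigcap_iV_i$ of compact convex sets in $\mathbb R^m$. Let $S_1$ and $S$ be the averages of the projections onto the sets $U_i$ and $V_i$, respectively. Let $C=\mathbb B_D$ contain $U$, and put $f(x,y)=\langle x-S_1x,y-x\rangle$.

Then (A1)–(A5) hold, with $E=U$ and $F=V$. Theorem 3.1 gives convergence to a pair within the factor $1+\theta$ of optimal, without strict convexity. Algorithm 3.2 gives an exact pair if the best approximation pair is unique (Theorem 3.2(i)) or if the sets are semialgebraic (Corollary 3.2).

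We now show that the restrictions in Section 3 cannot be removed by using another algorithm. A *deterministic method* knows $C$, $f$ and $x_0$ completely and has access to $S$ by evaluation. At time $n$ it produces a query point $a_n$ and an approximate solution $X_n$. Both are arbitrary functions of $Sa_0,\dots,Sa_{n-1}$. No restriction is placed on memory or computation.

**Theorem 4.1** *Let $H=\mathbb R^3$ and $f\equiv0$, so that $E=C$. Fix any deterministic method.*

(i) *Let $C=[-1,1]\times\{0\}\times[0,1]$. There is a firmly nonexpansive $S$ with $\emptyset\ne F\subset[-1,1]\times[1,5]\times[0,1]$ such that $\{X_n\}$ does not converge to a point of $E$ nearest to $F$.*

(ii) *Let $C=[0,\infty)\times\{0\}\times[0,1]$. There is a firmly nonexpansive $S$ with $F\neq\emptyset$ for which one of the following occurs:*

- *$E\cap F\ne\emptyset$, but $\operatorname{dist}(X_n,E\cap F)\ge1$ for all large $n$;*
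- *a best approximation pair exists, but $\{X_n\}$ is unbounded.*

*All these problems satisfy (A1)–(A5).*

*Proof* *Construction of the mapping.* Suppose that, after seeing $a_n$ and $X_n$, we choose a closed convex set $K_n\subset K_{n-1}$ with $a_n\notin K_n$, in such a way that $K=\bigcap_nK_n\ne\emptyset$. We show that the queries can be answered consistently with a firmly nonexpansive mapping whose fixed point set is $K$.

Define inductively
$$\psi_n=\max_{i\le n}\varepsilon_i\operatorname{dist}(\cdot,K_i)^2,\qquad b_n=\operatorname{argmin}\{\psi_n+\tfrac12\|\cdot-a_n\|^2\},$$
and answer the query $a_n$ with $b_n$. Here $\varepsilon_n\in(0,1]$ is chosen so small that
$$\varepsilon_n\operatorname{dist}(b_i,K_n)^2\le\psi_i(b_i)\qquad(i<n). \tag{12}$$

This choice is possible because $\psi_i(b_i)>0$ for each $i$. Indeed, if $\psi_i(b_i)=0$, then $b_i\in K_i$ and $0\le\psi_i\le\|\cdot-b_i\|^2$. Hence $a_i-b_i\in\partial\psi_i(b_i)=\{0\}$, which contradicts $a_i\notin K_i$.

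Let $\psi=\sup_n\psi_n$. This function is convex, satisfies $0\le\psi\le\operatorname{dist}(\cdot,K)^2$, and vanishes exactly on $K$. Its proximal mapping $S$ is firmly nonexpansive and has fixed point set $K$ [23]. We have $\psi\ge\psi_i$, and $\psi(b_i)=\psi_i(b_i)$ by (12). Therefore $Sa_i=b_i$ for all $i$, as required. Since $S$ is continuous, (A5) holds, and (A1)–(A4) are trivial.

*Choice of the sets.* We use a decreasing sequence $\Lambda_0\supset\Lambda_1\supset\cdots$ of closed convex subsets of $\mathbb R^2$ and a stage counter $k$, initially $0$. At time $n$ we increase $k$ by one if $X_n$ satisfies the exit condition of the current stage.

We then choose a nondegenerate compact interval $I_n\subset I_{n-1}$ that omits the third coordinate of $a_n$, starting with $I_{-1}=[0,1]$. We set $K_n=\Lambda_k\times I_n$. Let $I=\bigcap_nI_n$, which is nonempty. If stage $k$ never ends, then $F=\Lambda_k\times I$. If every stage ends, then $F=(\bigcap_k\Lambda_k)\times I$. Below, $X_n^1$ denotes the first coordinate of $X_n$.

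(i) Take
$$\Lambda_k=\big\{(s,t):|s|\le1,\ 5-2^{-k}\big(3+(-1)^ks\big)\le t\le5\big\}.$$
The lower boundary of $\Lambda_k$ takes its values in $[5-4\cdot2^{-k},\,5-2\cdot2^{-k}]$. Hence these sets decrease, and their intersection is $[-1,1]\times\{5\}$. The exit condition of stage $k$ is $(-1)^kX_n^1\ge\frac12$.

If stage $k$ never ends, every point of $E$ nearest to $F$ has first coordinate $(-1)^k$, whereas $(-1)^kX_n^1<\frac12$ for all large $n$. If every stage ends, then $X_n^1\ge\frac12$ and $X_n^1\le-\frac12$ each occur infinitely often. In both cases (i) holds.

(ii) Take
$$\Lambda_k=\{(s,t):s\ge0,\ t\ge1-s/(k+1)\},$$
with exit condition $X_n^1\ge k$.

If stage $k$ never ends, then $E\cap F=[k+1,\infty)\times\{0\}\times I$, whereas $X_n^1<k$ for all large $n$. If every stage ends, then $\{X_n\}$ is unbounded and $F=[0,\infty)\times[1,\infty)\times I$. In the latter case $d=1$ is attained. □

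Part (i) shows that no deterministic method satisfies Theorem 3.1(ii) with $\theta=0$, and that (EB) cannot simply be omitted for inconsistent problems in Theorem 3.2(ii). Part (ii) shows that, without a bound such as $D$, a method that solves every consistent problem must diverge on some problem that has a best approximation pair.

## 5 Conclusions

The existence of a common solution is not needed for strong convergence of a subgradient extragradient method under the remaining hypotheses of [1]. Given a ball containing a point of a best approximation pair, one self-adaptive radius yields strong convergence to a pair that is optimal up to any prescribed factor $1+\theta>1$. The limit is the projection of the starting point onto the common solution set whenever that set is nonempty. An exact pair is obtained under Hölder error bounds. In general, no deterministic method can remove the tolerance or the ball. We have not tried to weaken (A1)–(A4), and Theorem 4.1 does not address randomized methods.

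## References

1. Yang, J., Liu, H.: The subgradient extragradient method extended to pseudomonotone equilibrium problems and fixed point problems in Hilbert space. Optim. Lett. **14**, 1803–1816 (2020)
2. Fan, K.: A minimax inequality and applications. In: Inequalities III, pp. 103–113. Academic Press, New York (1972)
3. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
4. Quoc, T.D., Muu, L.D., Nguyen, V.H.: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749–776 (2008)
5. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
6. Hieu, D.V.: Halpern subgradient extragradient method extended to equilibrium problems. RACSAM **111**, 823–840 (2017)
7. Anh, P.N.: A hybrid extragradient method extended to fixed point problems and equilibrium problems. Optimization **62**, 271–283 (2013)
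8. Vuong, P.T., Strodiot, J.J., Nguyen, V.H.: On extragradient-viscosity methods for solving equilibrium and fixed point problems in a Hilbert space. Optimization **64**, 429–451 (2015)
9. Yin, L., Liu, H., Yang, J.: Modified golden ratio algorithms for pseudomonotone equilibrium problems and variational inequalities. Appl. Math. **67**, 273–296 (2022)
10. Deng, L., Hu, R., Fang, Y.: A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces. arXiv:2006.04022 (2020)
11. Dinh, B.V., Thanh, T.T.H., Tuyen, B.T., Chen, J.S.: The variants of projection extragradient algorithms for nonmonotone equilibrium problems in Hilbert spaces. Optim. Lett. (2026). doi:10.1007/s11590-026-02328-3
12. Cheney, W., Goldstein, A.A.: Proximity maps for convex sets. Proc. Am. Math. Soc. **10**, 448–450 (1959)
13. Bauschke, H.H., Borwein, J.M.: Dykstra's alternating projection algorithm for two sets. J. Approx. Theory **79**, 418–443 (1994)
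14. Aharoni, R., Censor, Y., Jiang, Z.: Finding a best approximation pair of points for two polyhedra. Comput. Optim. Appl. **71**, 509–523 (2018)
15. Censor, Y., Mansour, R., Reem, D.: The alternating simultaneous Halpern–Lions–Wittmann–Bauschke algorithm for finding the best approximation pair for two disjoint intersections of convex sets. J. Approx. Theory **301**, 106045 (2024)
16. Ogura, N., Yamada, I.: Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping. Numer. Funct. Anal. Optim. **23**, 113–137 (2002)
17. Yamada, I., Ogura, N.: Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings. Numer. Funct. Anal. Optim. **25**, 619–655 (2004)
18. Combettes, P.L.: Strong convergence of block-iterative outer approximation methods for convex optimization. SIAM J. Control Optim. **38**, 538–565 (2000)
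19. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
20. Pierra, G.: Decomposition through formalization in a product space. Math. Program. **28**, 96–115 (1984)
21. Lemaréchal, C., Nemirovskii, A., Nesterov, Y.: New variants of bundle methods. Math. Program. **69**, 111–147 (1995)
22. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
23. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
24. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
25. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
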